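# The mean–variance expansion of robust empirical optimization follows from completing a square

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust empirical optimization; Mean–variance optimization; ϕ-divergence; Regularization

**Abstract.** Gotoh, Kim and Lim showed that the worst-case expected reward under a ϕ-divergence penalty equals, to first order in the ambiguity parameter, the sample mean minus a multiple of the sample variance. We prove their theorem by completing one square, without the implicit function theorem, derivatives of the conjugate or a duality theorem. As in their statement, the sample and the decision are fixed. The convex function ϕ needs only a second-order expansion at 1 with positive curvature.

## 1. Introduction

Robust empirical optimization protects a decision against errors in the empirical distribution by letting an adversary reweight the data at a price. Suppose that this price is $1/\delta$ times a ϕ-divergence, where ϕ is twice continuously differentiable near 1 and $\phi''(1)>0$. The main theorem of Gotoh, Kim and Lim [5, Theorem 3.2] says that the adversary then lowers the objective of a fixed decision by $\delta/(2\phi''(1))$ times the sample variance of the reward, up to $o(\delta)$. In this note we (i) give a short, self-contained proof of that theorem, (ii) read the worst-case distribution off the same calculation, and (iii) bound the error uniformly over decisions whose rewards have a common bound on their spread.

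The idea is that the adversary's net gain is a concave function of the change in the weights, and is nearly quadratic for small changes. When we complete the square, the constant term is the variance penalty. The center of the square already preserves total probability, so that constraint costs nothing to leading order.

The proof in [5] works with the conjugate $\phi^*$. It applies the implicit function theorem to the maximizer that defines $\phi^*$, differentiates $\phi^*$ twice, and inserts the resulting expansion into a minimization over a multiplier $c\in\mathbb R$. The remainder is not uniform in $c$ (for Burg entropy, $\phi^*=+\infty$ on $[1,\infty)$), so this step also requires an argument that confines $c$, which is left implicit there. A separate duality result [5, Proposition 3.1] then transfers the expansion to the robust objective. Our proof needs none of these steps.

Related expansions are known when the divergence is constrained rather than penalized; see Lam [9] and Duchi et al. [4]. The arguments closest to ours are those of Blanchet and Shapiro [3, Section 4.1] and Kuhn et al. [8, Theorem 8.4], who treat the constrained model for general nominal distributions; a heuristic version is in [2, Section 2.1.1]. They too approximate ϕ itself by a quadratic. They obtain one bound from a reweighting that is linear in the reward, scaled to fit the divergence budget, and the other from a separate analysis of a dual problem. We use the same linear reweighting, and (8) below is the penalty counterpart of their two-sided comparison. The simplification is that one identity evaluates both sides. There is no scale or multiplier to tune and no dual function to estimate.

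The other ingredients are also classical. For an exactly quadratic penalty, the completed square is the variational formula for mean–variance utility; see Maccheroni et al. [10]. The use of concavity to pass from a small ball to the whole space is taken from Hjort and Pollard [7, Lemma 2], and we include the one-sentence argument. Mean–variance approximations of certainty equivalents of the type (3) go back to Ben-Tal and Teboulle [1].

## 2. Robust empirical optimization

Let the empirical distribution $\hat{\mathbb P}_n$ of $Y$ put masses $p_1,\dots,p_m>0$ on points $y_1,\dots,y_m$. We identify a vector $u\in\mathbb R^m$ with a random variable on these points and write

$$\mathbb E[u]=\sum_i p_iu_i,\qquad \|u\|^2=\mathbb E[u^2].$$

A decision $x$ earns the real-valued reward $f(x,Y)$. Its sample mean, its shortfall from that mean, and its sample variance are

$$\hat\psi_n(x)=\mathbb E[f(x,Y)],\qquad X=\hat\psi_n(x)-f(x,Y),\qquad V(x)=\|X\|^2 .$$

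In particular, $\mathbb E[X]=0$.

Throughout, $\phi:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex, $\phi(1)=0$, $\phi(z)=+\infty$ for $z<0$, and there is a constant $a>0$ such that

$$\phi(1+t)=\frac a2t^2+o(t^2)\qquad(t\to0). \tag{1}$$

In [5, Theorem 3.2], ϕ is minimized at 1 and is twice continuously differentiable near 1 with $\phi''(1)>0$. Taylor's theorem then gives (1) with $a=\phi''(1)$, so every ϕ allowed there is allowed here.

For $\delta>0$, the robust objective is

$$g_\delta(x)=\inf_{q}\Big\{\sum_i q_if(x,y_i)+\frac1\delta\sum_ip_i\,\phi\Big(\frac{q_i}{p_i}\Big)\Big\}, \tag{2}$$

where $q$ ranges over probability vectors. The theorem in [5] is stated for the deviation measure

$$\mathcal D_\delta(x)=\inf_{c\in\mathbb R}\Big\{c+\frac1\delta\,\mathbb E\big[\phi^*\big(\delta(X-c)\big)\big]\Big\},\qquad \phi^*(\zeta)=\sup_z\{z\zeta-\phi(z)\}. \tag{3}$$

We expand (2) and (3) together, without assuming any relation between them.

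## 3. Robust optimization ≈ mean–variance optimization

**Theorem 3.1.** *Let ϕ be as in Section 2, and fix the sample and the decision $x$. As $\delta\downarrow0$,*

$$\mathcal D_\delta(x)=\frac{\delta}{2a}V(x)+o(\delta),\qquad g_\delta(x)=\hat\psi_n(x)-\frac{\delta}{2a}V(x)+o(\delta). \tag{4}$$

**Proof.** We suppress $x$. Define a concave function $B:\mathbb R^m\to\mathbb R\cup\{-\infty\}$ and a vector $u^\circ$ of mean zero by

$$B(u)=\mathbb E\big[\delta Xu-\phi(1+u)\big],\qquad u^\circ=\frac{\delta X}{a}. \tag{5}$$

Substitute $q_i=p_i(1+u_i)$ in (2), and $z=1+u_i$ in the $i$th term of (3). Since $\mathbb E[X]=0$, and $B(u)=-\infty$ if some $1+u_i<0$, the definitions become

$$\delta(\hat\psi_n-g_\delta)=\sup_{u:\ \mathbb E[u]=0}B(u), \tag{6}$$

$$\delta\,\mathcal D_\delta=\inf_c\ \sup_{u}\big\{B(u)-\delta c\,\mathbb E[u]\big\}. \tag{7}$$

For a lower bound, take $u=u^\circ$. For an upper bound, drop the constraint in (6) and take $c=0$ in (7). Thus

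$$\delta(\hat\psi_n-g_\delta)\ \text{ and }\ \delta\,\mathcal D_\delta\ \text{ lie between }\ B(u^\circ)\ \text{ and }\ \sup_{\mathbb R^m}B. \tag{8}$$

Now apply (1) to each of the $m$ coordinates and complete the square:

$$B(u)=\frac{\delta^2V}{2a}-\frac a2\|u-u^\circ\|^2+o(\|u\|^2)\qquad(u\to0). \tag{9}$$

The remainder, $\frac a2\|u\|^2-\mathbb E[\phi(1+u)]$, does not depend on δ. On the ball $\|u-u^\circ\|\le\delta$ we have $\|u\|\le\delta(1+\|X\|/a)$, so the remainder is uniformly $o(\delta^2)$ there. Hence $B(u^\circ)$ and the supremum of $B$ over the ball both equal $\delta^2V/(2a)+o(\delta^2)$.

On the boundary of the ball, (9) gives $B(u)-B(u^\circ)=-a\delta^2/2+o(\delta^2)<0$ for small δ. No point $u$ outside can then satisfy $B(u)\ge B(u^\circ)$, because concavity would extend this inequality to the segment from $u^\circ$ to $u$, which crosses the boundary. So both ends of (8) equal $\delta^2V/(2a)+o(\delta^2)$, and dividing by δ gives (4). ∎

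With $a=\phi''(1)$, the first formula in (4) is Theorem 3.2 of [5]. The second is the expansion of the objective in Eq. (7) of that paper.

### Generalizations

We record two refinements. Neither is needed for Theorem 3.1, and both are proved in the Appendix.

#### Worst-case distributions

The square in (9) measures what the adversary loses by moving away from $u^\circ$, so it also locates the worst case.

**Proposition 3.2.** *In the setting of Theorem 3.1, let $q(\delta)$ attain the infimum in (2), either exactly or to within $o(\delta)$. Then*

$$q_i(\delta)=p_i\Big(1+\frac{\delta X_i}{a}\Big)+o(\delta),\qquad \sum_iq_i(\delta)f(x,y_i)=\hat\psi_n(x)-\frac{\delta}{a}V(x)+o(\delta).$$

For exact minimizers and ϕ twice continuously differentiable near 1, the second formula is the worst-case sensitivity theorem of [6, Section 2].

#### Uniform error bounds

Given $0<\varepsilon\le\frac12$, condition (1) provides an $r>0$, depending only on ϕ and ε, such that

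$$\Big|\phi(1+t)-\frac a2t^2\Big|\le\varepsilon\,\frac a2t^2\qquad\text{for }|t|\le r. \tag{10}$$

**Proposition 3.3.** *Let ϕ be as in Section 2, and let $0<\varepsilon\le\frac12$ and $r>0$ satisfy (10). For every sample, decision $x$ and $\delta>0$ with $\delta\max_i|X_i|\le ar/4$, both $\mathcal D_\delta(x)$ and $\hat\psi_n(x)-g_\delta(x)$ lie in the interval*

$$\Big[(1-\varepsilon)\frac{\delta V(x)}{2a},\ \ \frac{1}{1-\varepsilon}\,\frac{\delta V(x)}{2a}\Big].$$

Suppose, in particular, that $\max_i|X_i|\le M$ for some $M>0$ and all decisions in a set $\mathcal X$. Then the errors in (4) are at most $\varepsilon\delta M^2/a$ throughout $\mathcal X$ once $\delta\le ar/(4M)$, whatever the sample size. Since ε can be taken arbitrarily small,

$$\sup_{x\in\mathcal X}g_\delta(x)=\sup_{x\in\mathcal X}\Big\{\hat\psi_n(x)-\frac{\delta}{2a}V(x)\Big\}+o(\delta) \tag{11}$$

whenever $\sup_{\mathcal X}\hat\psi_n$ is finite.

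## 4. Example

The common bound on the spread cannot simply be dropped from (11). Let $f(x,Y)=xY$ with $x\ge0$, and let $Y$ take the values 1 and 3 with equal empirical probability. Convexity and (1) imply $\phi\ge0$, so $g_\delta(x)\ge x$ and the robust problem is unbounded for every $\delta>0$. The mean–variance objective is $2x-\delta x^2/(2a)$, whose maximum is the finite number $2a/\delta$. Thus (4) holds at each fixed $x$, while (11) fails on $\mathcal X=[0,\infty)$.

## 5. Conclusions

For a fixed sample and decision, the mean–variance expansion of [5] rests on three elementary facts: ϕ is nearly quadratic at 1, the center of the completed square has mean zero, and the adversary's gain is concave. The same identity gives the worst-case distribution to first order. We have not addressed the other results of [5], which concern higher-order terms, robust risk measures and the robust solution.

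## Appendix A. Proofs of the generalizations

**Proof of Proposition 3.2.** Write $q_i(\delta)=p_i(1+u_i)$. By (6), $B(u)\ge B(u^\circ)-\eta_\delta$ for some $0\le\eta_\delta=o(\delta^2)$. By concavity, this lower bound holds on the whole segment from $u^\circ$ to $u$. On the boundary of the ball of radius δ about $u^\circ$, however, $B=B(u^\circ)-a\delta^2/2+o(\delta^2)$. For small δ the segment therefore misses the boundary, and $u$ lies in the ball.

Now (9) gives $\|u-u^\circ\|^2=o(\delta^2)$, which is the first formula. The second follows from $\sum_iq_i(\delta)f(x,y_i)=\hat\psi_n-\mathbb E[Xu]$ and $\mathbb E[Xu^\circ]=\delta V/a$. ∎

**Proof of Proposition 3.3.** The comparison (8) holds for every $\delta>0$, so it suffices to bound its two ends. Since $|u_i^\circ|\le r$, (10) gives

$$B(u^\circ)\ge\frac{\delta^2V}{a}-(1+\varepsilon)\frac{\delta^2V}{2a}=(1-\varepsilon)\frac{\delta^2V}{2a}.$$

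For the other end, let $b_i(t)=\delta X_it-\phi(1+t)$. For $|t|\le r$, (10) gives

$$b_i(t)\le\delta X_it-(1-\varepsilon)\frac a2t^2\le\frac{\delta^2X_i^2}{2a(1-\varepsilon)}.$$

At $t=\pm r$ the middle expression is at most $ar^2/4-ar^2/4=0$. As $b_i$ is concave and $b_i(0)=0$, it follows that $b_i(t)\le0$ for $|t|\ge r$. The bound on the right therefore holds for all real $t$. Averaging over $i$ yields $\sup B\le\delta^2V/(2a(1-\varepsilon))$. ∎
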